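# Minimal Leader Sets for Controllability of Trees: The Approximation Threshold Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We determine how well the minimum number of leaders of a tree network can be approximated. For every rational system matrix whose graph is a tree, a polynomial-time algorithm finds a leader set of at most twice the minimum size. Achieving any fixed factor below two is NP-hard, even for the Laplacians of unweighted trees with only one vertex of degree greater than three. For the Laplacians of unweighted series-parallel graphs, every constant factor is NP-hard. Typical trees are much easier. For the Laplacian of a uniformly random labelled tree on $n$ vertices, with probability tending to one, we find a minimum leader set and count all such sets in time $n^{1+o(1)}$. The proportion of leaders in this model converges in probability to a positive constant.

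## 1. Introduction

A multi-agent network is steered through a few of its agents, called leaders. The designer needs to know how few leaders suffice, where to put them, and how many optimal choices exist. Dai [1] approached these questions through minimal perfect critical sets and gave a heuristic for lobsters, which are the $2$-distant trees. This paper treats arbitrary trees. It finds the best guarantee that a polynomial-time algorithm can give unless P = NP, and it solves the Laplacian problem exactly on almost all trees.

### 1.1 Graphical Model and Notations

Graphs are finite, simple and undirected. The Laplacian of $G=(V,E)$ is given by
$$(L(G)y)_v=\sum_{v':\,vv'\in E}(y_v-y_{v'}).$$
A vertex of degree one is *pendent*. A matrix $A$ indexed by $V$ is *carried by* $G$ if $A_{vv'}=0$ whenever $v,v'$ are distinct and nonadjacent. Such a matrix need not be symmetric. Eigenvectors are nonzero and may be complex.

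In a rooted tree, $T_v$ consists of $v$ and its descendants. The sets $T_a$, where $a$ is a child of $v$, are the *branches* at $v$.

### 1.2 Literature Review

The leader-follower model is due to Tanner [2]. For general matrices, Olshevsky [3] proved that a greedy algorithm approximates the minimum number of actuated variables within $O(\log n)$, and that this order is optimal unless P = NP. See [4] for a recent survey.

More is known for special topologies. Divisibility conditions govern controllability of paths and cycles [5] and of paths attached at a common vertex [6, Theorem 4]; starlike trees are also studied in [7]. Minimum leader sets are known for cographs [8] and for some self-similar networks [9]. The algorithm of [1] uses four families of critical sets, and its simulations suggest that the number of leaders of a random lobster grows linearly. Limit laws for a different parameter, arising from structural controllability, are proved in [10].

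We know of no earlier constant-factor algorithm for all trees, and of no published inapproximability bound for their Laplacians. Theorems 1 and 2 give matching bounds of two. Theorem 3 shows that constant factors are already out of reach at treewidth two. Theorems 4 and 5 concern random trees. A threshold of two was recently announced for vertex cover [11]. Our proof uses neither that result nor the Unique Games Conjecture.

### 1.3 Preliminary Results

Call $X\subseteq V$ a *leader set* for $A$ if no eigenvector of $A$ vanishes on $X$. Let $\ell(A)$ be the least size of a leader set, and put $\ell(G)=\ell(L(G))$.

**Proposition 1** (Popov–Belevitch–Hautus test; see [1,3])

The set $X$ is a leader set for $A$ if and only if $x'=A^Tx+I_Xu$ is controllable, where $I_X$ is the diagonal indicator matrix of $X$. For $A=L(G)$, this is also equivalent to controllability of the followers $V\setminus X$ under the leaders $X$.

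For rational $A$, Kalman's rank condition therefore decides in polynomial time whether $X$ is a leader set.

The lower bounds use two classical results. A *label cover instance* over a finite alphabet $\Sigma$ is a bipartite graph with a nonempty set of allowed pairs in $\Sigma\times\Sigma$ for each edge. A labelling of the vertices *satisfies* an edge if it gives its ends an allowed pair.

**Proposition 2** [12,13,14]

For every $\delta>0$ there are $\Sigma$ and $D$ such that, for $D$-regular label cover instances over $\Sigma$, it is NP-hard to distinguish the following cases.

- (Yes) Some labelling satisfies every edge.
- (No) No labelling satisfies more than a fraction $\delta$ of the edges.

Parallel repetition of 3SAT-5 gives this with constant left and right degrees $d_1,d_2$. To obtain a regular graph, take $d_1$ copies of each left vertex and $d_2$ copies of each right vertex, and join all copies of adjacent vertices. The optimal fraction is unchanged, as one sees by choosing a random copy of each vertex.

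**Proposition 3** (Mann [15])

Suppose that $\sum_{i=1}^k c_i\omega_i=0$, where the $c_i$ are nonzero rationals and the $\omega_i$ are roots of unity, and that no nonempty proper subsum vanishes. Then the order of each $\omega_i/\omega_j$ divides the product of the primes not exceeding $k$.

Section 2 gives the approximation algorithm. Section 3, the main part of the paper, proves the lower bounds. Section 4 treats random trees, and Section 5 concludes.

## 2. Minimal Perfect Critical Sets of Trees

### 2.1 Definitions

Following [1], a *perfect critical set* (PCS) is the support of an eigenvector, and an MPCS is a PCS that is minimal under inclusion. The leader sets are the sets meeting every MPCS. We use a local version of this condition.

**Definition 1**

A set $X$ *clears* $W\subseteq V$ if it meets every PCS contained in $W$. Let $\tau(W)$ be the least size of such a set.

Thus $\tau(V)=\ell(A)$. If $W_1,\dots,W_j$ are disjoint subsets of $W$, then
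$$\tau(W_1)+\dots+\tau(W_j)\le\tau(W).\tag{1}$$
Also, $X$ clears $W$ exactly when $X\cup(V\setminus W)$ is a leader set. Hence, for any fixed $c$, we can decide whether $\tau(W)\le c$ in polynomial time, and find an optimal clearing set if so. No list of MPCSs is needed.

### 2.2 Graphical properties of MPCS

In this section $A$ is a rational matrix carried by a rooted tree $T$. Part (b) below extends [9, Proposition 6] from Laplacians to these matrices.

**Lemma 1**

Let $y$ be an eigenvector of $A$.

(a) If $y$ vanishes at $v$ and at the parent of $v$, if there is one, then its restriction to $T_v$, extended by zero, is zero or an eigenvector.

(b) If $y$ is supported in $T_t\setminus\{t\}$, then its support contains a PCS that meets at most two branches at $t$.

**Proof** (a) At most one edge leaves $T_v$, and $y$ vanishes at both of its ends.

(b) Let $\lambda$ be the eigenvalue, and let $y^a$ be the restriction of $y$ to the branch $T_a$. Since $y_t=0$, we have $(A-\lambda I)y^a=c_ae_t$ for scalars $c_a$ with sum zero, where $e_t$ is the unit vector at $t$. If some nonzero $y^a$ has $c_a=0$, it is an eigenvector. Otherwise there are $a\ne b$ with $c_ac_b\ne0$, and $c_by^a-c_ay^b$ is an eigenvector. ∎

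The next lemma adapts the maximal matching heuristic for vertex cover.

**Lemma 2**

Let $Z\subseteq T_t\setminus\{t\}$, and suppose that $\tau(Z\cap T_a)\le1$ for every child $a$ of $t$. Then a set of size at most $2\tau(Z)$ that clears $Z$ can be found in polynomial time.

**Proof** For each child $a$ with $\tau(Z\cap T_a)=1$, select $a$ and one vertex that clears $Z\cap T_a$. Form a graph on the remaining children by joining $a$ and $b$ when $\tau(Z\cap(T_a\cup T_b))>0$. Take a maximal matching of this graph, and select both ends of each of its edges. By (1), at most $2\tau(Z)$ vertices are selected.

Suppose that an eigenvector $y$ is supported in $Z$ and vanishes on the selected vertices. If the child $a$ is selected, then $y_a=y_t=0$ and $Z\cap T_a$ is cleared. By Lemma 1(a), $y$ vanishes on $T_a$. Lemma 1(b) now gives a PCS in $Z$ lying in the branches of one or two unselected children. The first case contradicts $\tau(Z\cap T_a)=0$, and the second contradicts the maximality of the matching. ∎

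### 2.3 Algorithm

Separating a subtree from the rest costs two extra leaders. The algorithm recovers this cost by guessing two vertices of an optimal solution in the subtree.

**Subtree Clearing Algorithm, SCA**

Step 0. Set $X:=\emptyset$ and $U:=V$.

Step 1. If $\tau(U)\le1$, add an optimal clearing set of $U$ to $X$, output $X$ and stop.

Step 2. Descend from the root to a vertex $t$ such that $\tau(U\cap T_t)\ge2$ and $\tau(U\cap T_a)\le1$ for every child $a$. Set $W:=U\cap T_t$.

Step 3. For each two-element set $J\subseteq W$, apply Lemma 2 to $W\setminus(J\cup\{t\})$ and add $J$ to the result. Let $Y$ be the smallest set obtained.

Step 4. Add $Y$, $t$ and the parent of $t$, if there is one, to $X$. Set $U:=U\setminus W$ and go to Step 1.

**Theorem 1**

For every rational matrix $A$ carried by a tree, SCA runs in polynomial time and outputs a leader set of size at most $2\ell(A)$.

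**Proof** Each round takes polynomial time and shrinks $U$.

We claim that every eigenvector vanishing on $X$ is supported in $U$. Suppose this holds before a round, and let the eigenvector $y$ vanish on the enlarged set $X$. By Lemma 1(a), its restriction to $T_t$ is zero or an eigenvector supported in $W\setminus\{t\}$. Since $Y$ clears $W\setminus\{t\}$, the restriction is zero. This proves the claim, so the output of Step 1 is a leader set.

One of the pairs $J$ in Step 3 lies in an optimal clearing set of $W$. For that pair, $\tau(W\setminus(J\cup\{t\}))\le\tau(W)-2$. Hence the round adds at most
$$2+2(\tau(W)-2)+2=2\tau(W)$$
vertices. The sets $W$ of the different rounds and the final set $U$ are disjoint. By (1), $|X|\le2\tau(V)$. ∎

**Remark 1**

On trees of bounded maximum degree $\Delta$, every factor $1+\varepsilon$ is attainable. Fix an integer $c$, stop when $\tau(U)<c$, and choose $t$ with $\tau(U\cap T_t)\ge c$ and $\tau(U\cap T_a)<c$ for all children $a$. By Lemma 1(a), $W$ is cleared by $t$, its children and optimal clearing sets of the sets $U\cap T_a$. So $\tau(W)\le\Delta c+1$, and an optimal clearing set of $W$ can be found by enumeration. Using it as $Y$ gives the factor $1+2/c$.

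## 3. Optimality of the Factor Two

From now on, all matrices are Laplacians of unweighted graphs. We construct a branch, called a selector, that always needs a leader. If it receives only one, the position of that leader determines which eigenvalues remain uncontrolled. These eigenvalues are indexed by primes, in the spirit of [5,6] and of Plaisted's reductions using roots of unity [16]. The main difficulty is to exclude unintended eigenvalues.

### 3.1 Eigenvectors around a vertex of degree three

Write
$$\lambda=2-z-z^{-1}.\tag{2}$$
A *tripod* for a vector $y$ is a vertex $c$ of degree three with three legs. Each leg is a path of some length $k\ge1$ starting at $c$, with internal vertices of degree two. A leg is *free* if it ends at a pendent vertex, and *fixed* if it ends at a vertex where $y$ is prescribed to be zero. Put
$$\xi=z^{2k+1},\ \ \kappa=k+\tfrac12\quad\text{(free leg)},\qquad \xi=-z^{2k},\ \ \kappa=k\quad\text{(fixed leg)}.$$
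Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric polynomials in $\xi_1,\xi_2,\xi_3$, and define
$$\begin{aligned}F(z;\xi_1,\xi_2,\xi_3)&=(z+2)\prod_i(1+\xi_i)-(z+1)\sum_i\prod_{j\ne i}(1+\xi_j)\\&=(z+2)\sigma_3+\sigma_2-z\sigma_1-2z-1.\end{aligned}\tag{3}$$
Substitution gives
$$F(z;z,\xi_2,\xi_3)=(z+1)^2(\xi_2\xi_3-1),\tag{4}$$
$$F(z;-1,\xi_2,\xi_3)=-(z+1)(1+\xi_2)(1+\xi_3).\tag{5}$$

**Lemma 3**

Suppose that $y$ is not identically zero on a tripod, and that $(Ly)_v=\lambda y_v$ at all its vertices except possibly the ends of fixed legs.

(a) If $z\ne\pm1$, the value on leg $i$ at distance $j$ from $c$ is $C_i(z^j+\xi_iz^{-j})$, where
$$y_c=C_i(1+\xi_i)\quad(i=1,2,3),\qquad(z+1)(C_1+C_2+C_3)=(z+2)y_c.\tag{6}$$
Moreover, $F(z;\xi_1,\xi_2,\xi_3)=0$.

(b) If $z=-1$, then $\sum_i1/\kappa_i=2$.

**Proof** Along a leg, $y_{j-1}+y_{j+1}=(z+z^{-1})y_j$. The end condition is $y_k=0$ for a fixed leg. For a free leg, the equation at the pendent vertex is the same recurrence with $y_{k+1}:=y_k$.

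(a) Solving the recurrence gives the stated form. The equation at $c$ is
$$(1+z+z^{-1})y_c=\sum_iC_i(z+\xi_iz^{-1})=(z-z^{-1})\sum_iC_i+3z^{-1}y_c,$$
which reduces to (6). If $y_c\ne0$, substituting $C_i=y_c/(1+\xi_i)$ gives $F=0$. If $y_c=0$, then $\sum_i C_i=0$, so at least two $C_i$ are nonzero. Two of the factors $1+\xi_i$ then vanish, and again $F=0$.

(b) Now $y_j=C_i(-1)^j(\kappa_i-j)$ on leg $i$, so $y_c=C_i\kappa_i\ne0$. The equation at $c$ gives $\sum_iC_i=2y_c$. ∎

### 3.2 Selectors

Fix an integer $R\ge1$ and a prime $K>2R+7$.

**Definition 2**

Let $u,w,a,b$ be positive integers and $M=u+K+w$. A *selector* attached to a vertex $t=v_0$ consists of a path $v_1\cdots v_M$, with $v_1$ adjacent to $t$, and two side paths. Write $x_s=v_{u+s}$ for $0\le s\le K$. One side path has $a$ vertices and is attached by an end to $x_0$. The other has $b$ vertices and is attached by an end to $x_K$.

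```
          (a vertices)      (b vertices)
               |                 |
t - v_1 -...- x_0 - x_1 - ... - x_K -...- v_M
```

The *core* consists of $x_0,\dots,x_K$ and the side paths. The vertex $x_s$ has *position* $s$, and the vertices of the side paths have positions $0$ and $K$, respectively. A *mode* is a nonzero vector on the selector that satisfies $(Ly)_v=\lambda y_v$ at every vertex of the selector when we set $y_t=0$.

**Lemma 4**

Let $P$ be a product of distinct primes greater than $K$. Suppose that each prime $p\mid P$ is given a position $s_p\in\{0,\dots,K\}$, and let $P_s$ be the product of the primes with position $s$. For fixed $R$ and $K$, one can construct in time polynomial in $P$ a selector with the following properties.

(a) Some mode is supported in the core and vanishes at $v_1$.

(b) For each prime $p\mid P$, some mode with eigenvalue $2-2\cos(\pi/p)$ equals $1$ at $v_1$ and vanishes at every core vertex of position $s_p$.

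(c) If $1\le r\le R$ and a mode $y$ with eigenvalue (2) vanishes at $x_r$, then
$$y(v_1)\ne0,\qquad -z\ne1,\qquad(-z)^{P_r}=1.$$

**Proof** Throughout, $r$ ranges over $1,\dots,R$.

*Choice of $u,w,a$.* We use the Chinese remainder theorem three times, always taking the least admissible solution. First choose $u>K$ with
$$u\equiv1\pmod K,\qquad u\equiv-s_p\pmod p\quad(p\mid P).$$
No $u+r$ is divisible by $K$. So we can choose $m>2(u+K)+1$ with
$$m\equiv1\pmod{2\textstyle\prod_r(u+r)},\qquad Pm\equiv3\pmod K.$$
Define $M$ by $2M+1=Pm$. Then $w=M-u-K$ is a positive multiple of $K$. Put $m_r=2(w+K-r)+1$. Since $m_r\equiv1-2r\not\equiv0\pmod K$, we can choose $a>0$ with
$$a\equiv0\pmod{uP\textstyle\prod_rm_r},\qquad2a+1\equiv0\pmod K.$$

A mode that vanishes at $x_r$ has two tripods, centred at $x_0$ and $x_K$, which together cover the selector. Their polynomials are
$$F_r^+(z)=F(z;z^{2a+1},-z^{2u},-z^{2r}),\qquad F_r^-(z)=F(z;z^{2b+1},z^{2w+1},-z^{2(K-r)}).$$
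We will choose $b$ to control their common roots.

*Roots of unity.* By (3), $F_r^+$ has ten terms. With $\alpha=2a+1$, $\beta=2u$ and $\gamma=2r$, their exponents are
$$0,\ \ 1,\ \ \alpha+1,\ \ \beta+1,\ \ \gamma+1,\ \ \alpha+\beta,\ \ \alpha+\gamma,\ \ \beta+\gamma,\ \ \alpha+\beta+\gamma,\ \ \alpha+\beta+\gamma+1.$$
These are distinct, because each of $1,\gamma,\beta,\alpha$ exceeds the sum of those before it. Modulo $K$ they are
$$0,\ \ 1,\ \ 1,\ \ 3,\ \ 2r+1,\ \ 2,\ \ 2r,\ \ 2r+2,\ \ 2r+2,\ \ 2r+3.$$
So only the terms $-2z$ and $-z^{\alpha+1}$ have exponent congruent to $1$. Define
$$Q=210\prod_r\prod_e|e-1|,$$
where $e$ runs over the other eight exponents of $F_r^+$. Then $K\nmid Q$.

Let $z$ be a root of unity with $F_r^+(z)=0$. Split the ten terms into minimal vanishing subsums. The subsum containing $-2z$ must contain one of the other eight terms, since $|2z|>|z^{\alpha+1}|$. If that term has exponent $e$, Proposition 3 gives $z^{210(e-1)}=1$. Hence $z^Q=1$.

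*Choice of $b$.* Let $z$ be a root of $F_r^+$ that is not a root of unity. It is nonzero, since $F_r^+(0)=-1$. The expression $F(z;\xi,z^{2w+1},-z^{2(K-r)})$ is affine in $\xi$, and by (5) it is nonzero at $\xi=-1$. So it vanishes for at most one $\xi$. The powers $z^{2b+1}$ are distinct, so $F_r^-(z)=0$ for at most one $b$.

Now consider the first $1+\sum_r\deg F_r^+$ positive solutions of
$$b\equiv0\pmod{QP(2w+1)},\qquad2b+1\equiv0\pmod K.$$
At least one of them has the following property:
$$\text{for every }r,\text{ every common root of }F_r^+\text{ and }F_r^-\text{ satisfies }z^Q=1.\tag{7}$$
Choose such a $b$. All the integers above are bounded by a polynomial in $P$, and (7) can be checked by computing polynomial greatest common divisors. The construction therefore takes time polynomial in $P$.

*Proof of (a).* Take $z=e^{i\pi/K}$. Set $y(x_s)=\sin(s\pi/K)$, and set $y=0$ on the rest of the main path. Both side paths have $\xi=-1$. On each, $C(z^j-z^{-j})$ satisfies the equations and vanishes at the point of attachment. Choose the two constants so that the values at $j=1$ are $-y(x_1)$ and $-y(x_{K-1})$. The equations at $x_0$ and $x_K$ then hold. Since $u>1$, we have $y(v_1)=0$.

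*Proof of (b).* Take $z=e^{i\pi/p}$ and $y(v_j)=\sin(j\pi/p)/\sin(\pi/p)$. The equation at $v_M$ holds because $2M+1$ is an odd multiple of $p$. Since $p$ divides $a$ and $b$, both side paths have $\xi=z$. Extend $y$ along each of them by $C(z^j+z^{1-j})$, choosing $C$ to match the value at the point of attachment. The values at $j=0$ and $j=1$ are equal, so the side paths contribute nothing to the equations at $x_0$ and $x_K$.

Thus $y$ is a mode. It vanishes at $x_{s_p}$ because $p\mid u+s_p$. If $s_p$ is $0$ or $K$, it also vanishes on the corresponding side path.

*Proof of (c).* For a mode, $\lambda\|y\|^2$ is the sum of $|y_v-y_{v'}|^2$ over the edges of the selector and the edge $tv_1$. This sum is positive, so $z\ne1$. Both tripods have $\sum_i1/\kappa_i<2$, so Lemma 3(b) gives $z\ne-1$.

The equation at $x_r$ says that $y(x_{r-1})=-y(x_{r+1})$. Suppose that both values are zero. Then $C_3=0$ in both tripods. In a tripod where $y$ is nonzero, (6) gives $\xi_1=\xi_2=-1$. This means that
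$$(-z)^{2a+1}=(-z)^{2u}=1\qquad\text{or}\qquad(-z)^{2b+1}=(-z)^{2w+1}=1.$$
In each case the exponents are coprime, since $u\mid a$ and $(2w+1)\mid b$. Hence $z=-1$, a contradiction.

So $C_3\ne0$ in both tripods, and $F_r^+(z)=F_r^-(z)=0$. By (7), $z^Q=1$, and therefore $z^{2b+1}=z$. Applying (4) to $F_r^-$ gives $(-z)^{m_r}=1$. Since $m_r\mid a$, it follows that $z^{2a+1}=z$. Applying (4) to $F_r^+$ gives $z^{2(u+r)}=1$.

Let $q$ be the order of $-z$. It divides the odd number $m_r$ and also $2(u+r)$. So it divides both $u+r$ and
$$m_r+2(u+r)=2M+1=Pm.$$
Since $m$ is coprime to $u+r$, we get $q\mid\gcd(P,u+r)$. A prime $p\mid P$ divides $u+r$ exactly when $s_p=r$, because $p>K$. Thus $q\mid P_r$.

Finally, suppose that $y(v_1)=0$. In the tripod at $x_0$ we then have $C_2=0$ and $y(x_0)=0$. Since $1+\xi_1=1+z\ne0$, (6) gives $C_1=0$ and then $C_3=0$. This is a contradiction. ∎

### 3.3 Main theorems

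**Theorem 2**

For every $\varepsilon>0$, it is NP-hard to approximate $\ell(T)$ within a factor $2-\varepsilon$ for unweighted trees $T$. This holds even when only one vertex of $T$ has degree greater than three.

**Proof** Take an instance from Proposition 2, with edges numbered $1,\dots,N$. Put $R=|\Sigma|^2$ and fix a prime $K>2R+7$. For each edge $i$, list allowed pairs $\pi_i(0),\dots,\pi_i(K)$, with repetitions, so that every allowed pair occurs among $\pi_i(1),\dots,\pi_i(R)$.

As in [17], call $\{(i,s),(j,s')\}$, with $i\ne j$, a *conflict* if $\pi_i(s)$ and $\pi_j(s')$ give different labels to a common endpoint. Each $i$ occurs in at most $2D(K+1)^2$ conflicts. Assign to the conflicts distinct primes greater than $K$ and of size $O(N\log N)$.

For each $i$, apply Lemma 4 to the primes of the conflicts involving $i$. The prime of $\{(i,s),(j,s')\}$ receives position $s$. The product of these primes is $N^{O(1)}$, so we obtain a selector $B_i$ in polynomial time. Attach all the selectors to one vertex $t$, and call the resulting tree $T$.

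*Yes case.* Choose $r_i\in\{1,\dots,R\}$ so that $\pi_i(r_i)$ agrees with a labelling that satisfies every edge. Let $X$ consist of $t$ and the vertex $x_{r_i}$ of each $B_i$.

Suppose that an eigenvector vanishes on $X$. Each of its nonzero restrictions to a selector is a mode, and is nonzero at $v_1$ by Lemma 4(c). The equation at $t$ shows that there are at least two such selectors, say $B_i$ and $B_j$. By Lemma 4(c), $-z$ has finite order greater than one. Any prime factor of this order has position $r_i$ in $B_i$ and position $r_j$ in $B_j$. So $\{(i,r_i),(j,r_j)\}$ is a conflict, which is impossible. Hence $\ell(T)\le N+1$.

*No case.* Let $X$ be a leader set. The mode in Lemma 4(a), extended by zero, is an eigenvector of $T$. So $X$ meets every core. Let $I$ be the set of $i$ with $|X\cap B_i|=1$, and for $i\in I$ let $s_i$ be the position of this leader.

Suppose that $\{(i,s_i),(j,s_j)\}$ is a conflict with prime $p$, where $i,j\in I$. Take the modes for $p$ on $B_i$ and $B_j$ given by Lemma 4(b). Their difference satisfies the equation at $t$. It is therefore an eigenvector of $T$ that vanishes on $X$, a contradiction.

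So the pairs $\pi_i(s_i)$, $i\in I$, are consistent, and one labelling satisfies all the edges in $I$. Thus $|I|\le\delta N$ and $|X|\ge2N-|I|\ge(2-\delta)N$.

Take $\delta<\varepsilon$. For large $N$, the ratio $(2-\delta)N/(N+1)$ exceeds $2-\varepsilon$. ∎

Trees are the connected graphs of treewidth at most one. The next theorem concerns graphs of treewidth two.

**Theorem 3**

For every constant $c\ge1$, it is NP-hard to approximate $\ell(G)$ within a factor $c$ for unweighted series-parallel graphs $G$.

**Proof** We first pass to a hitting set problem, following the idea of [18]. Take an instance from Proposition 2 with $n$ vertices. The *points* are the pairs $(v,\alpha)$, where $v$ is a vertex and $\alpha\in\Sigma$. For every edge $vv'$ and every $I\subseteq\Sigma$, form the nonempty hyperedge
$$\{(v,\alpha):\alpha\notin I\}\ \cup\ \{(v',\beta):(\alpha,\beta)\text{ is allowed for some }\alpha\in I\}.$$
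Let $h$ be the least size of a set meeting every hyperedge. In the Yes case, the labelling gives $h\le n$.

Suppose that $h\le2cn$, and view an optimal hitting set as a list of labels at each vertex. Taking $I$ to be the list at $v$ shows that the two lists of every edge contain an allowed pair. At most $n/4$ lists are longer than $8c$. By regularity, at least half of the edges have both lists of length at most $8c$. Random labels from the lists then satisfy an expected fraction at least $1/(128c^2)$ of the edges. So for $\delta<1/(128c^2)$, the No case has $h>2cn$.

The hyperedges have bounded size, and each point lies in boundedly many of them. Colour the points greedily with a constant number $g\ge3$ of colours, so that no hyperedge repeats a colour. Add new private points to each hyperedge until it has one point of every colour, and discard points lying in no hyperedge. This does not change $h$.

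Assign the first odd primes to the hyperedges, one to each. For a point $x$, let $m_x$ be the product of the primes of the hyperedges containing $x$. Take vertices $t_j$, $j\in\mathbb Z/g\mathbb Z$. For each point $x$ of colour $j$, join $t_j$ to $t_{j+1}$ by a path with $m_x$ edges. The resulting graph $G$ has polynomial size. It is a subdivision of a cycle with parallel edges, so it is series-parallel. It suffices to prove that
$$h\le\ell(G)\le h+g.$$

For a hyperedge with prime $p$, put $\sin(2\pi k/p)$ at distance $k$ along each of its $g$ paths, and put zero elsewhere. This is an eigenvector supported on the interiors of those paths. Hence the points whose paths contain an interior leader form a hitting set, and $h\le\ell(G)$.

Conversely, let $X$ contain every $t_j$, together with the first interior vertex of each path in an optimal hitting set. Suppose that an eigenvector with eigenvalue (2) vanishes on $X$. If it is nonzero on the path of $x$, the recurrence and the two zero ends give $z^2\ne1$ and $z^{2m_x}=1$. The values next to both ends are also nonzero.

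Fix a prime dividing the order of $z^2$. It divides $m_x$ for every path on which the eigenvector is nonzero. So all these paths belong to one hyperedge. The equations at the $t_j$ force the eigenvector to be nonzero on all $g$ paths of that hyperedge. But one of them has its first interior vertex in $X$, a contradiction. ∎

## 4. Leader Sets of Random Trees

### 4.1 An exact algorithm

Call a vertex *pinned* if it has at least two pendent neighbors. Call an edge a *barrier* if both of its ends are pinned. The *cells* of a tree are the components left after deleting its barriers.

**Lemma 5**

A set $X$ is a leader set of a tree $T$ if and only if, for every cell $C$, the set $X\cap C$ is a leader set for $L(C)$.

**Proof** Let $T'$ be the forest of cells. If $f,f'$ are pendent neighbors of a pinned vertex, then $e_f-e_{f'}$ is an eigenvector of both $L(T)$ and $L(T')$. This is the twin MPCS of [1]. So either condition in the lemma forces $X$ to contain $f$ or $f'$.

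By the equation at that pendent vertex, an eigenvector of either matrix that vanishes on $X$ vanishes at every pinned vertex. The two matrices agree on all vectors that vanish at the pinned vertices. ∎

**Lemma 6**

For a tree with $n$ vertices, one can find a minimum leader set and count all minimum leader sets in time $2^{o(n)}$.

**Proof** Let $\eta$ be the number of distinct monic irreducible factors over $\mathbb Q$ of the characteristic polynomial of $L$. Give each factor a weight, equal to its degree plus the sum of its roots. The roots are nonnegative, so the total weight is at most $n+\operatorname{tr}L<3n$. For fixed $d$, the factors of weight at most $d$ have bounded degrees and bounded integer coefficients, so only finitely many are possible. At most $3n/d$ factors have larger weight. Hence $\eta=o(n)$.

Fix an eigenvalue $\lambda$. A *solution* on a tree $B$ with root $v$ is a vector $y$ such that $(L(B)-\lambda I)y=\psi e_v$ for some scalar $\psi$. Its *data* are $(y_v,\psi)$. For two solutions, the symmetry of $L(B)$ gives $\psi y'_v=\psi'y_v$. So the data of all solutions form a space of dimension at most one.

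For $X\subseteq B$, consider the solutions vanishing on $X$. The *state* of $X$ is "failed" if a nonzero one has zero data. Otherwise the state is the space of their data. For given $B$ and $\lambda$ there are at most three states. On the whole tree, $X$ meets every support of a $\lambda$-eigenvector exactly when its state is not failed and contains no nonzero point with $\psi=0$.

Every rooted tree is built from single vertices by repeating one operation: join the roots $v,v'$ of two trees, and keep $v$ as the root. A solution on the union is a pair of solutions whose data $(y_v,\psi)$ and $(y_{v'},\psi')$ satisfy
$$\psi'+y_{v'}-y_v=0.$$
Its data are $(y_v,\ \psi+y_v-y_{v'})$. If either part has failed, so has the union. Otherwise the solutions on the parts are determined by their data. In both cases the two states determine the new state.

Conjugate eigenvalues impose the same rank condition on $X$. So one root of each irreducible factor suffices, and the transitions can be computed in polynomial time by linear algebra over $\mathbb Q(\lambda)$. For each intermediate tree and each of its at most $3^\eta$ vectors of states, store the least size of a set with those states, the number of sets attaining it, and one example. Combining the tables takes total time $9^\eta n^{O(1)}=2^{o(n)}$. ∎

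### 4.2 Efficiency of the algorithm

Let $\mathcal T_n$ be a uniformly random labelled tree on $n$ vertices, with a uniformly random root. Let $\mathcal T$ be the Galton–Watson tree with Poisson(1) offspring. We use three standard facts [19,20].

- Up to isomorphism, $\mathcal T_n$ is distributed as $\mathcal T$ conditioned on $|\mathcal T|=n$.
- $\Pr(|\mathcal T|=n)=\Theta(n^{-3/2})$.
- For each finite rooted tree $B$, the proportion of vertices of $\mathcal T_n$ whose subtree is isomorphic to $B$ tends in probability to $\Pr(\mathcal T\cong B)$.

**Theorem 4**

There is a deterministic algorithm that finds a minimum leader set of any unweighted tree and counts all such sets. On $\mathcal T_n$ it runs in time $n^{1+o(1)}$ with probability tending to one.

**Proof** Apply Lemma 6 to each cell. By Lemma 5, we may take the union of the leader sets and the product of the counts. The product has $O(n)$ bits and can be computed in near-linear time. It remains to show that all cells have size $O(\log n)$ with probability tending to one.

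Explore the subtree of a vertex $v$ of $\mathcal T$ in depth-first order, revealing the number of children of each vertex. Group the revealed numbers into consecutive blocks of six. Whenever a block equals $(3,0,0,3,0,0)$, discard the next vertex and its descendants without revealing them.

Such a block describes two adjacent pinned vertices, and the discarded vertex lies below the barrier between them. So if $v$ is the top vertex of a cell, every vertex of that cell is revealed.

The revealed numbers are independent Poisson(1) variables. During a block $(d_1,\dots,d_6)$, the number of vertices waiting to be explored changes by
$$\sum_{i=1}^6(d_i-1)-\mathbf 1\{(d_1,\dots,d_6)=(3,0,0,3,0,0)\}.$$
These increments are independent and identically distributed, with negative mean and finite exponential moments. By Chernoff's bound, more than $6j$ vertices are revealed with probability at most $e^{-cj}$, for an absolute constant $c>0$.

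Given that the $i$-th vertex of $\mathcal T$ in depth-first order exists, its subtree is distributed as $\mathcal T$. Take a union bound over $i\le n$ and condition on $|\mathcal T|=n$. The probability that $\mathcal T_n$ has a cell of size greater than $6j$ is then $O(n^{5/2}e^{-cj})$. Take $j=\lceil3c^{-1}\log n\rceil$. ∎

### 4.3 Characteristics of the leader set

**Theorem 5**

There is a constant $\rho>0$ such that $\ell(\mathcal T_n)/n\to\rho$ in probability.

**Proof** Suppose that two graphs differ in one edge. Adding both ends of that edge to a leader set of either graph gives a leader set of the other. So deleting an edge changes $\ell$ by at most two.

For a rooted tree $B$ whose root has branches $B_1,\dots,B_d$, put
$$f(B)=\ell(B)-\sum_i\ell(B_i),\qquad g(B)=2d+1.$$
A single vertex has $\ell=1$. Deleting the $d$ edges at the root therefore shows that $|f|\le g$. Also, $\ell(\mathcal T_n)$ is the sum of $f$ over the subtrees of all vertices.

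Given $\varepsilon>0$, choose a finite family $\mathcal F$ of rooted trees with $\mathbb E[g(\mathcal T);\,\mathcal T\notin\mathcal F]<\varepsilon$. The contributions of $\mathcal F$ to the averages of $f$ and $g$ over the vertices of $\mathcal T_n$ converge in probability to their expectations under $\mathcal T$. The full average of $g$ is $3-2/n$, which tends to $3=\mathbb Eg(\mathcal T)$.

Hence, with probability tending to one, the subtrees outside $\mathcal F$ contribute at most $2\varepsilon$ to the average of $|f|$. This proves convergence, with $\rho=\mathbb Ef(\mathcal T)$.

Finally, each vertex with exactly two children, both pendent, needs a leader among those children. So $\rho\ge e^{-3}/2$. ∎

**Remark 2**

The same edge bound explains the linear growth observed in [1]. Attach independent, identically distributed rooted trees of bounded size to the vertices of a spine of length $n$. Cutting the spine into blocks of length $m$ changes $\ell$ by at most $2n/m$. Apply the law of large numbers to the blocks and let $m\to\infty$. It follows that $\ell/n$ converges in probability to a constant.

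## 5. Conclusion

Unless P = NP, the best factor achievable in polynomial time for the minimum leader set of a tree is exactly two. The upper bound holds for all rational matrices carried by a tree, and the lower bound already holds for unweighted Laplacians. Under the same assumption, series-parallel graphs admit no constant factor. For the Laplacians of almost all labelled trees, an optimal leader set and the number of optimal sets can be computed in near-linear time.

The trees in Theorem 2 have long branches, so that theorem makes no claim about $k$-distant trees with fixed $k$. The approximability of the problem on outerplanar graphs and the numerical value of $\rho$ are not determined here.
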